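\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\na}{\nabla}
\newcommand{\ep}{\epsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\nnz}{\operatorname{nnz}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Cyclic Coordinate Descent on Polytopes\\ with Exponentially Many Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PolyCD method of Mazumder and Wang extends cyclic coordinate descent to a polytope by using its $M$ vertices as coordinates. The length of a cycle and the bound on the number of cycles both grow with $M$, and the linear rate also depends on the facial distance. We address these three limitations for every polytope described by a dynamic program. If the program has $s$ actions, a cycle of our method consists of $s$ line searches, and the $O(M/t)$ bound of PolyCD holds with $s$ in place of $M$. Here $s$ can be as small as $O(\log M)$. We show that this factor is necessary under exact line search, and remove it by penalizing the distance traveled within a cycle. With away steps, the method converges linearly for strongly convex objectives. On the occupancy polytope of a finite-horizon or discounted Markov decision process, the rate is polynomial in the size and the horizon and is independent of the transition probabilities, although the facial distance can be exponentially small. For horizon $H$, an accelerated variant needs only $\widetilde O(H\sqrt{sL/\mu}\,\log(1/\ep))$ iterations, each costing one gradient and nearly linear time.
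\end{abstract}

\section{Introduction}

Coordinate descent (CD) owes its success to cheap steps that use the newest information about the objective \cite{FHT,Wright}. In its usual form it requires a feasible set that is a product. Mazumder and Wang \cite{MW} showed how to apply it to
\begin{equation}\label{problem}
\min~f(x)\quad\text{s.t.}~x\in S,
\end{equation}
where $f$ is convex and $L$-smooth and $S\subset\R^d$ is a polytope with $M$ vertices and diameter $D$. Their method, PolyCD, performs a line search toward each vertex in turn. Its error after $t$ cycles is $O(MLD^2/t)$. For $\mu$-strongly convex $f$, the away-step version PolyCDwA needs $O(MLD^2/(\mu\psi_S^2))$ cycles to halve the error, where $\psi_S$ is the facial distance of $S$.

These results are meant for polytopes with few vertices. Many polytopes in applications have exponentially many: their vertices are paths, parse trees, sparse sign patterns or control policies. On such polytopes a single cycle of PolyCD is out of reach, and $\psi_S$ can be exponentially small as well.

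In this paper, we consider all polytopes on which linear optimization is a dynamic program. A \emph{network} has nodes $1,\dots,n$. Node $u$ has its own nonempty set $\cA_u$ of actions, and $s=\sum_u|\cA_u|$ is the total number of actions. Action $a\in\cA_u$ carries a vector $c_a\in\R^d$ and numbers $P_{aw}\ge0$, with $P_{aw}=0$ for $w\ge u$. The network defines the polytopes
\begin{equation}\label{network}
S_u=\conv\bigcup_{a\in\cA_u}\Big(c_a+\sum_{w<u}P_{aw}S_w\Big),\qquad S=S_n .
\end{equation}
A list of vertices is a network with one node. The class is closed under products, Minkowski sums, convex hulls and linear maps. It contains the dynamic programming polytopes of \cite{MRC}, and fractional $P_{aw}$ allow for random transitions.

Our method, \emph{network coordinate descent} (NetCD), uses the actions as coordinates. It keeps a probability vector at each node and changes one of them at a time, which moves $x$ along a line. The objective is not convex in these variables, and it has coordinatewise minima that are not optimal. We nevertheless prove the following.
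\begin{enumerate}
\item With exact line search, NetCD satisfies the bound of PolyCD with $M$ replaced by $s$, with the same constant and no dependence on the depth (Theorem~\ref{thm:sub}).
\item The factor $s$ cannot be removed under exact line search (Proposition~\ref{prop:polygon}). It disappears, at the price of a factor bounded by the horizon of the network, if each step is charged for the distance already traveled in the cycle. For a list of vertices, this gives cyclic methods with the rates of Frank-Wolfe and away-step Frank-Wolfe.
\item With away steps the convergence is linear. The rate is governed by a condition number $\kappa$ that can be exponentially smaller than $LD^2/(\mu\psi_S^2)$ (Theorem~\ref{thm:lin}). This extends to discounted networks with cycles (Theorem~\ref{thm:disc}).
\item An accelerated variant attains $\sqrt\kappa$ dependence from the first iteration (Theorem~\ref{thm:acc}).
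\end{enumerate}

A representative instance is the minimization of a strongly convex function of the occupancy measure of a Markov decision process (MDP) with horizon $H$, as in apprenticeship learning \cite{ZCKM}. Here $\kappa=O(HsL/\mu)$ for all transition probabilities. In particular, Euclidean projection onto the occupancy polytope takes $\widetilde O(H\sqrt s\log(1/\ep))$ passes over the transitions. For a sparse MDP with polylogarithmic horizon, this is $\widetilde O(s^{3/2}\log(1/\ep))$ operations. We know of no earlier bound for this problem that is subquadratic in $s$, logarithmic in $1/\ep$ and independent of the transition probabilities.

\subsection{Related literature}

\subsubsection{Frank-Wolfe methods}
An iteration of the Frank-Wolfe (FW) method on \eqref{network} costs one gradient and one pass over the network, and the error is $O(LD^2/t)$ \cite{Jaggi}. The linear rates of its variants depend on the facial distance or on similar geometric constants \cite{LJ,PR,GH}. For path polytopes and related $0/1$ polytopes, Garber and Meshi \cite{GM} obtain $O(s_*(LD^2/\mu)\log(1/\ep))$ iterations, where $s_*$ is the number of nonzeros of the solution; see \cite{Garber} for recent extensions. The argument of \cite{GM} uses integrality, which fails under random transitions. Methods that combine the answers of a linear oracle can be accelerated only after a burn-in phase \cite{Jaggi,DCP}. We avoid this restriction by working inside the dynamic program.

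\subsubsection{Coordinate descent methods}
Rates for cyclic CD on product sets are given in \cite{BT}. The closest work to ours is \cite{MW}. We take from it the step toward or away from a point, and the use of summation by parts to control the change of the gradient during a cycle. Chakrabarti, Diakonikolas and Kroer \cite{CDK} give a cyclic proximal method with an $O(1/t)$ rate for bilinear games on tree-shaped networks. Our distance penalty suppresses steps with small slope, as the thresholds of lazy FW methods do \cite{BPZ}.

\subsubsection{Methods based on dynamic programming}
Optimizing a flow by changing the splitting fractions at each node goes back to Gallager \cite{Gallager}, and it underlies origin-based traffic assignment \cite{BarGera}. The guarantees in these papers are asymptotic. Gallager also updates nodes that carry no flow, as counterfactual regret minimization does \cite{CFR}. Lemma~\ref{lem:id} below is the performance difference lemma \cite{KL}, and hybrid policies like those in our proof appear in \cite{PSDP}.

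For linear objectives, Ye \cite{Ye} bounds the complexity of policy iteration independently of the transition probabilities. For strongly convex objectives, the policy gradient rate in \cite{Zhang} involves the Lipschitz constant of the map from occupancy measures to policies, which is large when a state is rarely visited. Interior-point and cutting-plane methods are polynomial, but solve a linear system at each iteration. On ordinary graphs, separable convex flow problems can be solved in almost linear time \cite{Chen}. That is faster than our projection bound, but does not cover actions with several successors.

Our accelerated method combines the scheme of \cite{AT}, restarts with a recentered regularizer \cite{JN}, dilation \cite{HGPS}, and a symmetric entropy used in \cite{SA}. The new ingredient is a choice of center and scale at each node for which restarting works however little flow the node carries.

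\subsection{Notations and preliminaries}
The norm $\|\cdot\|$ is Euclidean, $e_a$ is a unit coordinate vector, and $u(a)$ is the node of action $a$. Throughout, $f$ is convex on $\R^d$ with an $L$-Lipschitz gradient, $f^*$ is the optimal value of \eqref{problem}, and $D>0$.

A \emph{policy} $p$ gives each node a probability vector $p_u=(p_a)_{a\in\cA_u}$. It determines points $y_a,x_u$, \emph{weights} $\pi_u$ and a \emph{flow} $z$ by
\begin{align}
y_a&=c_a+\sum_wP_{aw}x_w, & x_u&=\sum_{a\in\cA_u}p_ay_a, \label{points}\\
\pi_u&=1_{\{u=n\}}+\sum_aP_{au}z_a, & z_a&=\pi_{u(a)}p_a. \label{weights}
\end{align}
We write $x(p)=x_n$, and show the policy as an argument of the other quantities when needed. The flows of all policies form the polytope
\[
Z=\Big\{z\ge0:\ \sum_{a\in\cA_u}z_a=1_{\{u=n\}}+\sum_aP_{au}z_a\ \text{ for all }u\Big\}.
\]
Indeed, $z\in Z$ is the flow of any policy that is proportional to $z$ at each node. Let $Cz=\sum_az_ac_a$.

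\begin{lemma}\label{lem:id}
We have $x(p)=Cz(p)$ and $S=CZ$. For any two policies $p$ and $q$,
\begin{equation}\label{identity}
x(q)-x(p)=\sum_az_a(q)\big(y_a(p)-x_{u(a)}(p)\big)=\sum_u\pi_u(q)\sum_{a\in\cA_u}(q_a-p_a)\,y_a(p).
\end{equation}
\end{lemma}

The \emph{horizon} is $H=\max_uH_u$, where $H_u=1+\max_{a\in\cA_u}\sum_wP_{aw}H_w$. We also set
\[
D_u=\max_p\max_{a,b\in\cA_u}\|y_a(p)-y_b(p)\|,\qquad \bar D=\max_{z\in Z}\sum_az_aD_{u(a)},
\]
and let $\Lambda$ be any upper bound on $\max_uD_u$. Then $D\le\bar D\le H\Lambda$. For a single node, $H=1$, $\bar D=D$ and we take $\Lambda=D$.

Section~\ref{sec:basic} presents NetCD, Section~\ref{sec:away} adds away steps, and Section~\ref{sec:acc} gives the accelerated variant. Section~\ref{sec:app} evaluates the bounds on specific polytopes. The proofs are in the appendices.

\section{Network coordinate descent algorithm (NetCD)}\label{sec:basic}

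Suppose that we replace $p_u$ by $(1-\alpha)p_u+\alpha e_a$. The weight $\pi_u$ depends only on the nodes above $u$, so it does not change. By \eqref{identity}, $x$ moves to $x+\alpha\pi_uv$, where $v=y_a-x_u$. Given a parameter $\rho\ge0$ and the distance $\ell$ traveled so far in the current cycle, we choose $\alpha$ by minimizing the convex function
\begin{equation}\label{step}
\varphi(\alpha)=\begin{cases}
f(x+\alpha\pi_uv)+\frac\rho2\big(\ell+|\alpha|\pi_u\|v\|\big)^2&\text{if }\pi_u>0,\\[2pt]
\alpha\la\na f(x),v\ra+\rho\ell|\alpha|\|v\|&\text{if }\pi_u=0.
\end{cases}
\end{equation}
The second line is the derivative of the first with respect to $\pi_u$ at zero. The choice $\rho=0$ is exact line search and needs no problem parameters.

\begin{algorithm}[H]
\caption{Network coordinate descent (NetCD)}\label{alg:basic}
\begin{algorithmic}
\STATE Start from any policy $p$, with $x=x(p)$.
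\STATE For $t=0,1,2,\dots$: set $x^t=x$ and $\ell=0$, and compute the weights by \eqref{weights}.
\STATE \quad For $u=1,\dots,n$: compute $(y_a)_{a\in\cA_u}$ and $x_u$ by \eqref{points}.
\STATE \qquad For each $a\in\cA_u$: let $v=y_a-x_u$, let $\alpha$ minimize \eqref{step} on $[0,1]$, and update
\[
p_u\gets(1-\alpha)p_u+\alpha e_a,\quad x_u\gets x_u+\alpha v,\quad x\gets x+\alpha\pi_uv,\quad\ell\gets\ell+|\alpha|\pi_u\|v\|.
\]
\end{algorithmic}
\end{algorithm}

When node $u$ is reached, the points below it are up to date and its weight is still valid. Hence $x=x(p)$ after every step. A cycle costs $s$ one-dimensional minimizations and $O(d(s+\nnz(P)))$ other operations. With one node and $\rho=0$, the algorithm is PolyCD.

A step with $\pi_u=0$ leaves $x$ unchanged, but it improves the directions available to later steps. The next result shows that some mechanism of this kind is needed.

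\begin{proposition}\label{prop:lines}
For each $m\ge1$ there is a network with $s=2m+2$ and a vertex $x^0$ of $S$ with the following property. For any family of fewer than $2^m$ lines through $x^0$, some linear $f$ has $f(x^0)-f^*=1$ and admits no feasible decrease along any of these lines.
\end{proposition}

\subsection{Convergence guarantees}

\begin{theorem}[Sublinear rate]\label{thm:sub}
The iterates of Algorithm~\ref{alg:basic} satisfy
\[
f(x^t)-f^*\le\frac{\max\{f(x^1)-f^*,\,K\}}{t}\qquad\text{for all }t\ge1,
\]
with the following constants.

(1) If $\rho=0$, then $K=4sLD^2$.

(2) If $\rho>0$, then $K=4(LD+\rho\bar D)^2/\rho$. This equals $16LD\bar D$ for $\rho=LD/\bar D$.
\end{theorem}

Part (1) contains \cite[Theorem 2.1(1)]{MW} as the case $n=1$. The factor $s$ reflects the fact that many short steps can cover a long distance while barely decreasing $f$. This happens already in the plane.

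\begin{proposition}\label{prop:polygon}
Let $S$ be the regular $M$-gon inscribed in the unit circle, with $M\ge320$ and the vertices in angular order, and let $f(x)=\frac12\|x\|^2$. There is a starting point from which PolyCD and PolyCDwA with exact line search have $f(x^t)-f^*\ge1/16$ for all $t\le M/320$.
\end{proposition}

\section{NetCD with away steps (NetCDwA)}\label{sec:away}

For linear convergence we also need to remove bad actions. As in \cite{MW}, we allow $\alpha$ to be negative, down to the value at which $p_a$ vanishes.

\begin{algorithm}[H]
\caption{Network coordinate descent with away steps (NetCDwA)}\label{alg:away}
\begin{algorithmic}
\STATE Run Algorithm~\ref{alg:basic} with two changes.
\STATE \quad (i) Minimize \eqref{step} over $\alpha\in[-p_a/(1-p_a),\,1]$, and take $\alpha=0$ if $p_a=1$.
\STATE \quad (ii) At each node $u$, go through the list $\cA_u$ twice.
\end{algorithmic}
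\end{algorithm}

\subsection{Computational guarantees}
Let $Z^*=\{z\in Z:f(Cz)=f^*\}$. We assume that for some $\mu_1>0$,
\begin{equation}\label{growth}
f(Cz)-f^*\ge\frac{\mu_1}2\min_{z^*\in Z^*}\|z-z^*\|_1^2\quad\text{for all }z\in Z,\qquad\text{and we set}\quad\kappa=\frac{L\Lambda^2}{\mu_1}.
\end{equation}
By Hoffman's error bound \cite{Hoffman}, such a $\mu_1$ exists whenever $f$ is strongly convex. Section~\ref{sec:app} gives explicit values.

\begin{theorem}[Linear rate]\label{thm:lin}
Under \eqref{growth}, the iterates of Algorithm~\ref{alg:away} satisfy
\[
f(x^t)-f^*\le\Big(\frac G{1+G}\Big)^t\big(f(x^0)-f^*\big)\qquad\text{for all }t\ge0,
\]
where $G=8s\kappa$ if $\rho=0$, and $G=36\kappa$ if $\rho=L$.
\end{theorem}

\subsection{Networks with cycles}\label{sec:disc}
In this subsection only, $P_{aw}\ge0$ is allowed for all $w$, and we assume $\sum_wP_{aw}\le\gamma<1$ for every $a$. Equations \eqref{points} and \eqref{weights} then have unique solutions. We define $S=CZ$ and $H=1/(1-\gamma)$. We require $\Lambda\ge\|y_a(p)-y_b(q)\|$ for all policies $p,q$ and all actions $a,b$ of a common node.

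A change at one node still moves all points along parallel lines (compare the line theorem of \cite{Dadashi}). Fix $a\in\cA_u$ and $v=y_a-x_u$. Define numbers $\eta_w\in[0,1]$ and $\zeta_b\in[0,\gamma]$ by
\[
\eta_u=1,\qquad\zeta_b=\sum_wP_{bw}\eta_w,\qquad\eta_w=\sum_{b\in\cA_w}p_b\zeta_b\quad(w\ne u),
\]
and let $\bar\zeta=\sum_{b\in\cA_u}p_b\zeta_b$. Substitution in \eqref{points} shows that replacing $p_u$ by $(1-\alpha)p_u+\alpha e_a$ has the effect
\begin{equation}\label{discmove}
x_w\gets x_w+\tau\eta_wv,\qquad y_b\gets y_b+\tau\zeta_bv,\qquad\text{where}\quad\tau=\frac{\alpha}{1-(1-\alpha)\bar\zeta-\alpha\zeta_a}.
\end{equation}
On the interval in (i), the denominator is at least $1-\gamma$, and $\tau$ increases with $\alpha$. We choose $\tau$ in the resulting interval by minimizing \eqref{step} with $(\tau,\eta_n)$ in place of $(\alpha,\pi_u)$. A cycle visits every action once, in any order, and $\ell$ is again the distance traveled in the cycle. A step is more expensive than before, because all the points must be updated.

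\begin{theorem}[Discounted networks]\label{thm:disc}
Under \eqref{growth}, this method satisfies
\[
f(x^t)-f^*\le\Big(1-\frac1G\Big)^t\Big(f(x^0)-f^*+\frac{\|\na f(x^0)\|^2}{4L}\Big)\qquad\text{for all }t\ge0,
\]
where $G=2H+16sH^2\kappa$ if $\rho=0$, and $G=2H+64H^2\kappa$ if $\rho=L$.
\end{theorem}

\section{An accelerated variant}\label{sec:acc}

We return to acyclic networks. The accelerated method also visits the nodes in order, but it holds the gradient fixed during a pass and takes a proximal step at each node. It works in phases. A phase starts from a policy $\bar p$ whose flow is within $\ell_1$-distance $r$ of $Z^*$. At node $u$ it uses the regularizer
\begin{equation}\label{reg}
\sum_{a\in\cA_u}\phi_u(q_a-\bar p_a),\qquad\phi_u(\xi)=(|\xi|+\delta_u)\ln\Big(1+\frac{|\xi|}{\delta_u}\Big)-|\xi|,\qquad\delta_u=\frac r{s(\pi_u(\bar p)+r)}.
\end{equation}
Note that $\phi_u''(\xi)=1/(|\xi|+\delta_u)$. Thus nodes of large weight are held close to $\bar p$, while nodes of weight below $r$ may change their policy completely at a logarithmic cost. Let $B_u(\cdot,\cdot)$ be the Bregman divergence of \eqref{reg}.

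For a policy $p$ and $g\in\R^d$, the policy $p^+=\mathrm{Pass}(p,g)$ is computed as follows. For $u=1,\dots,n$, set
\begin{equation}\label{pass}
Q_a=\la g,c_a\ra+\sum_wP_{aw}J_w\quad(a\in\cA_u),\qquad J_u=\min_{q_u}\Big\{\sum_{a\in\cA_u}q_aQ_a+B_u(q_u,p_u)\Big\},
\end{equation}
where $q_u$ ranges over probability vectors, and let $p_u^+$ be the minimizer.

\begin{algorithm}[H]
\caption{One phase of the accelerated method}\label{alg:acc}
\begin{algorithmic}
\STATE Input: a policy $\bar p$ and a number $\bar\ep>0$ with $f(x(\bar p))-f^*\le\bar\ep$.
\STATE Set $r=\sqrt{2\bar\ep/\mu_1}$, $\l=\ln(1+3s)$, $\cL=14L\Lambda^2H\lambda r$, $W_k=k^2/(4\cL)$ and $N=\lceil22\lambda\sqrt{H\kappa}\,\rceil$, where $\lambda=\ln(1+3s)$.
\STATE Start from $p=\bar p$ and $\hat z=z(\bar p)$.
\STATE For $k=0,\dots,N-1$: let $\beta=W_{k+1}-W_k$ and $\tau=\beta/(W_k+\beta)$, and update in turn
\[
g=\na f\big((1-\tau)C\hat z+\tau x(p)\big),\qquad p\gets\mathrm{Pass}(p,\beta g),\qquad\hat z\gets(1-\tau)\hat z+\tau z(p).
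\]
\STATE Output a policy whose flow is $\hat z$.
\end{algorithmic}
\end{algorithm}

The minimizer in \eqref{pass} has the form
\[
q_a=\max\big\{0,\ \bar p_a+(\phi_u')^{-1}\big(\phi_u'(p_a-\bar p_a)-Q_a-\nu\big)\big\},\qquad(\phi_u')^{-1}(y)=\operatorname{sign}(y)\,\delta_u(e^{|y|}-1).
\]
As a function of the multiplier $\nu$, each $q_a$ has at most two breakpoints. Between breakpoints, $\sum_aq_a=1$ is a quadratic equation in $e^\nu$. By sorting and binary search, an iteration therefore costs one gradient, $O(1)$ products with $C$ or $C^\top$, and $O(s\log s+\nnz(P))$ operations. We count exponentials, logarithms and square roots as single operations.

\subsection{Computational guarantees}

\begin{theorem}[Accelerated linear rate]\label{thm:acc}
Under \eqref{growth}, the output of Algorithm~\ref{alg:acc} has error at most $\bar\ep/2$. Hence repeated phases reduce an initial error bound $\ep_0$ to $\ep<\ep_0$ within
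\[
\big\lceil22\sqrt{H\kappa}\,\ln(1+3s)\big\rceil\cdot\big\lceil\log_2(\ep_0/\ep)\big\rceil
\]
iterations.
\end{theorem}

The proof remains valid if $\hat z$ is replaced after any iteration by a flow with a smaller objective value, for example by running a cycle of NetCDwA.

\section{Applications}\label{sec:app}

\subsection{Polytopes with few vertices}
Take one node, and let $f$ be $\mu$-strongly convex. By \cite[Lemma C.5]{MW}, condition \eqref{growth} holds with $\mu_1=\mu\psi_S^2/4$. For $\rho=L$, Theorems~\ref{thm:sub} and \ref{thm:lin} give $K=16LD^2$ and $G=144LD^2/(\mu\psi_S^2)$. These are the two rates of \cite{MW} without the factor $M$, for every polytope and every order of its vertices.

\subsection{Convex Markov decision processes}
Consider an MDP with $H$ periods and a fixed initial state. The nodes are pairs of a period and a state, $P$ holds the transition probabilities, and $c_a=e_a$. Then $S=Z$ is the set of occupancy measures.

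The earlier constants are exponential even in simple cases. Suppose that in each period there is one live state with two actions, and that both lead to an absorbing state with probability $1/2$. Then $s=O(H)$, while $M=2^H$. Two vertices that differ only in the last period show that $\psi_S\le2^{3/2-H}$.

\begin{corollary}\label{cor}
Let $f$ be $\mu$-strongly convex, and let $s_*\le s$ be an upper bound on the number of nonzeros of the optimal occupancy measure. Start from a policy that minimizes the linearization of $f$ at any point of $S$. For all transition probabilities, error $\ep\le LH/2$ is reached within
\[
O\Big(\frac{Hs_*L}{\mu}\log\frac{LH}\ep\Big)\ \text{cycles},\qquad\text{or}\qquad O\Big(H\sqrt{\frac{s_*L}\mu}\,\log(2s)\log\frac{LH}\ep\Big)\ \text{iterations},
\]
of NetCDwA with $\rho=L$ or of the accelerated method, respectively.
\end{corollary}

\begin{proof}
The points $y_a$ have entries in $[0,1]$ that sum to at most $H$. So $D^2\le2H$, and we can take $\Lambda^2=2H$. All flows have the same total mass, hence
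\[
\|z-z^*\|_1=2\sum_a(z_a^*-z_a)_+\le2\sqrt{s_*}\,\|z-z^*\|.
\]
Thus \eqref{growth} holds with $\mu_1=\mu/(4s_*)$, and $\kappa=8Hs_*L/\mu$. By convexity and smoothness, the initial error is at most $LD^2/2\le LH$. Now apply Theorems~\ref{thm:lin} and \ref{thm:acc}.
\end{proof}

Projection is the case $L=\mu$. For a discounted MDP, the same argument gives $\Lambda^2=2H^2$, and Theorem~\ref{thm:disc} holds with $G=O(s_*L/(\mu(1-\gamma)^4))$ when $\rho=L$.

\subsection{Paths and parse trees}
For paths in an acyclic graph, the actions are the arcs, $c_a=e_a$, and we can take $\Lambda=D$ after deleting nodes that lie on no path. If all paths have length $H$, then $\kappa=4s_*LD^2/\mu$ as above. NetCDwA with $\rho=L$ has the rate of \cite{GM} per cycle. The accelerated method improves it from $\kappa$ to $\sqrt{H\kappa}\log(2s)$; note that $H\le s_*$.

For the parse trees of a sentence, an action applies a grammar rule to a span and has up to two successors. In this and every other network with $c_a=e_a$, strong convexity gives \eqref{growth} with $\mu_1=\mu/s$, and we can take $\Lambda^2=2H^2$.

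\subsection{Structured sparsity}
The set $K_m=\{x:\|x\|_\infty\le1,\ \|x\|_1\le m\}$ has $2^m\binom dm$ vertices. It has a network with $s=O(dm)$: a node records a coordinate and the remaining budget, and its actions set that coordinate to $0$ or $\pm1$. The unit ball of the sorted $\ell_1$ norm is the convex hull of scaled copies of $K_1,\dots,K_d$ \cite{ZF}, so it has a network with $s=O(d^2)$.

For a loss $F(Ax)$, we replace $c_a$ by $Ac_a$ and minimize $F$. A cycle then costs $O(s)$ line searches and operations on vectors of the length of a column of $A$, as in the applications of \cite{MW}.

\appendix

\section{Proof of Theorem~\ref{thm:sub}}

We first fix notation for one cycle of any of the three cyclic methods. Number the steps $k=1,\dots,m$, where $m=s$, or $m=2s$ for Algorithm~\ref{alg:away}. A superscript $[k]$ denotes the value after step $k$. Let $\ell$ be the total distance traveled in the cycle, and put
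\[
g_k=\na f(x^{[k]}),\qquad V_k=\sum_{j\le k}\|g_j-g_{j-1}\|,\qquad V=V_m,\qquad\theta=\rho\ell .
\]
Let $h_t=f(x^t)-f^*$, and let $\Delta=h_t-h_{t+1}$ be the decrease during the cycle.

\begin{lemma}\label{lem:step}
Suppose that step $k$ visits $a\in\cA_u$.

(a) We have $\la g_k,x_u^{[k]}-x_u^{[k-1]}\ra\le0$. The same holds for $x$, and in Section~\ref{sec:disc} for every $x_w$ and $y_b$.

(b) We have $\la g_k,x_u^{[k]}-y_a^{[k]}\ra\le\theta\,\|x_u^{[k]}-y_a^{[k]}\|$.

(c) If away steps are allowed and $p_a^{[k]}>0$, then $\la g_k,y_a^{[k]}-x_u^{[k]}\ra\le\theta\,\|x_u^{[k]}-y_a^{[k]}\|$.

\noindent Moreover,
\begin{equation}\label{descent}
V^2\le2mL\Delta,\qquad V\le L\ell,\qquad\rho\ell^2\le2\Delta .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $v\ne0$. In both cases of \eqref{step}, optimality of $\alpha$ gives $\sigma\in[-1,1]$ with $\sigma\alpha=|\alpha|$ such that
\[
\big(\la g_k,v\ra+\sigma\rho\ell^{[k]}\|v\|\big)(\alpha'-\alpha)\ge0\quad\text{for all admissible }\alpha'.
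\]
Taking $\alpha'=0$ gives $\alpha\la g_k,v\ra\le0$, which is (a). If $\alpha<1$, we get $\la g_k,v\ra\ge-\theta\|v\|$. If $\alpha$ exceeds the left end of its interval, as it does in (c), we get $\la g_k,v\ra\le\theta\|v\|$. Since $y_a^{[k]}-x_u^{[k]}=(1-\alpha)v$, this proves (b) and (c).

In Section~\ref{sec:disc} the same argument applies to $\tau$. There \eqref{discmove} shows that $y_a^{[k]}-x_u^{[k]}$ is $(1-\alpha)v$ times the positive number $(1-\bar\zeta)/(1-(1-\alpha)\bar\zeta-\alpha\zeta_a)$.

By (a) and \cite[Theorem 2.1.5]{Nesterov},
\[
f(x^{[k-1]})-f(x^{[k]})\ge\la g_k,x^{[k-1]}-x^{[k]}\ra+\frac{\|g_k-g_{k-1}\|^2}{2L}\ge\frac{\|g_k-g_{k-1}\|^2}{2L}.
\]
Summing and applying Cauchy--Schwarz gives the first bound in \eqref{descent}. The second is smoothness. For the third, comparison with the zero step shows that step $k$ decreases $f$ by at least $\frac\rho2\big((\ell^{[k]})^2-(\ell^{[k-1]})^2\big)$, and these terms telescope.
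\end{proof}

For any vectors $r_i$ and any $j\le k$, summation by parts gives
\begin{equation}\label{abel}
\la g_k,r_k\ra\le\la g_j,r_j\ra+\sum_{i=j+1}^k\la g_i,r_i-r_{i-1}\ra+(V_k-V_j)\max_{j\le i\le k}\|r_i\| .
\end{equation}

\begin{lemma}\label{lem:hybrid}
For Algorithm~\ref{alg:basic}, $h_{t+1}\le DV+\theta\bar D$.
\end{lemma}

\begin{proof}
Identify each action with the step that visits it. Let $p^*$ be an optimal policy, with weights $\pi^*$ and flow $z^*$. Once a node has been reached, its points $y_a$ stay fixed for the rest of the cycle. Using these values, define
\[
r_k=\sum_{a\le k}z_a^*\big(x_{u(a)}^{[k]}-y_a\big).
\]
Then $r_0=0$, and $r_s=x^{t+1}-x(p^*)$ by \eqref{identity}. With $u=u(k)$,
\[
r_k-r_{k-1}=z_k^*\big(x_u^{[k]}-y_k\big)+\Big(\sum_{a\in\cA_u,\,a<k}z_a^*\Big)\big(x_u^{[k]}-x_u^{[k-1]}\big).
\]
Lemma~\ref{lem:step}(a) and (b) give $\la g_k,r_k-r_{k-1}\ra\le\theta z_k^*D_u$. These bounds sum to at most $\theta\bar D$.

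By \eqref{abel}, it remains to show that $\|r_k\|\le D$. Let $q$ be the policy that agrees with $p^{[k]}$ at nodes $w<u$, agrees with $p^*$ at nodes $w>u$, and has
\[
q_u=\Big(\sum_{a\in\cA_u,\,a\le k}p_a^*\Big)p_u^{[k]}+\sum_{a\in\cA_u,\,a>k}p_a^*e_a .
\]
Expand $x(p^*)-x(q)$ by \eqref{identity}. A node $w>u$ contributes zero. A node $w<u$ contributes $\sum_{a\in\cA_w}z_a^*(y_a-x_w^{[k]})$. Node $u$ contributes
\[
\pi_u^*\sum_{a\in\cA_u}(p_a^*-q_a)y_a=\sum_{a\in\cA_u,\,a\le k}z_a^*\big(y_a-x_u^{[k]}\big).
\]
Hence $r_k=x(q)-x(p^*)$, which is a difference of two points of $S$.
\end{proof}

Lemma~\ref{lem:hybrid} and \eqref{descent} give $h_{t+1}^2\le\frac K2(h_t-h_{t+1})$ in both parts of the theorem. Let $c=\max\{h_1,K\}$, and suppose that $h_t\le c/t$ for some $t\ge1$. If $h_{t+1}>c/(t+1)$, then
\[
h_t\ge h_{t+1}\Big(1+\frac{2h_{t+1}}K\Big)>\frac c{t+1}\Big(1+\frac2{t+1}\Big)\ge\frac ct ,
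\]
a contradiction. The theorem follows by induction.\qed

\section{Proofs of Theorems~\ref{thm:lin} and \ref{thm:disc}}

Both proofs use the following lemma. Its hypothesis does not involve the weights, which is why rarely visited nodes cause no loss.

\begin{lemma}\label{lem:res}
Let $p$ be a policy and $g=\na f(x(p))$. Suppose that $\la g,x_{u(a)}-y_a\ra\le R$ for every action $a$, and that $\la g,y_a-x_{u(a)}\ra\le R$ whenever $p_a>0$. Then $f(x(p))-f^*\le2R^2/\mu_1$.
\end{lemma}

\begin{proof}
Let $h=f(x(p))-f^*$ and $z=z(p)$, and let $z^*\in Z^*$ be nearest to $z$ in $\ell_1$. We have $\sum_az_a(x_{u(a)}-y_a)=0$. So convexity, \eqref{identity} and \eqref{growth} give
\[
h\le\la g,x(p)-Cz^*\ra=\sum_a(z_a^*-z_a)\la g,x_{u(a)}-y_a\ra\le R\,\|z-z^*\|_1\le R\sqrt{2h/\mu_1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}
Let $a,b\in\cA_u$, where $p_a>0$ at the end of the cycle. Let $j$ be the first visit to $b$ and $k$ the second visit to $a$, so that $j<k$. Lemma~\ref{lem:step}(a) and (b), together with \eqref{abel} for $r_i=x_u^{[i]}-y_b$, give
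\[
\la g_k,x_u^{[k]}-y_b\ra\le\Lambda(\theta+V_k).
\]
Steps at other actions keep a zero probability at zero, so $p_a^{[k]}>0$. Lemma~\ref{lem:step}(c) then gives $\la g_k,y_a-x_u^{[k]}\ra\le\Lambda\theta$. Adding the two bounds and replacing $g_k$ by $g_m$, we obtain
\[
\la g_m,y_a-y_b\ra\le R:=\Lambda(2\theta+V).
\]
Averaging over $a$, or over $b$, with the final probabilities gives the two hypotheses of Lemma~\ref{lem:res}. By \eqref{descent} with $m=2s$, we have $R^2\le4sL\Lambda^2\Delta$ if $\rho=0$, and $R^2\le18L\Lambda^2\Delta$ if $\rho=L$. In both cases $h_{t+1}\le G(h_t-h_{t+1})$, which proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:disc}}
Let $p^t$ be the policy at the start of cycle $t$, and define
\[
E_t=\max_u\max_q\,\la\na f(x^t),x_u(p^t)-x_u(q)\ra\ge0,\qquad\omega=\Lambda(\theta+V).
\]
By the Bellman optimality theorem \cite{Puterman}, some deterministic policy minimizes $\la g_m,x_u\ra$ for all $u$ at once. Let $x_u^\circ$ be its points. Then $\la g_m,x_u^\circ\ra\le\la g_m,y_a(q)\ra$ for all $a\in\cA_u$ and all policies $q$. Put $e_u^k=\la g_k,x_u^{[k]}-x_u^\circ\ra$. Lemma~\ref{lem:step}(a) and \eqref{abel} give
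\begin{equation}\label{value}
e_u^k\le E_t+\Lambda V_k\quad\text{for all }u\text{ and }k.
\end{equation}

Let step $k$ visit the action $a$ that this deterministic policy takes at $u$. By Lemma~\ref{lem:step}(b) and \eqref{value},
\[
e_u^k=\la g_k,x_u^{[k]}-y_a^{[k]}\ra+\sum_wP_{aw}e_w^k\le\Lambda\theta+\gamma(E_t+\Lambda V_k).
\]
Applying \eqref{abel} from $k$ to $m$ yields
\begin{equation}\label{contract}
E_{t+1}=\max_ue_u^m\le\gamma E_t+\omega .
\end{equation}

We now check the hypotheses of Lemma~\ref{lem:res} at the end of the cycle, with $R=E_t+\omega$. For every $a\in\cA_u$, we have $\la g_m,x_u^{[m]}-y_a^{[m]}\ra\le e_u^m\le R$. If $p_a^{[m]}>0$ and step $k$ visits $a$, then $p_a^{[k]}>0$. Lemma~\ref{lem:step}(c) and \eqref{value} give $\la g_k,y_a^{[k]}-x_u^\circ\ra\le E_t+\Lambda(\theta+V_k)$. By \eqref{abel},
\[
\la g_m,y_a^{[m]}-x_u^{[m]}\ra\le\la g_m,y_a^{[m]}-x_u^\circ\ra\le R .
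\]

By \eqref{descent}, $\omega^2\le K'\Delta$, where $K'=2sL\Lambda^2$ if $\rho=0$ and $K'=8L\Lambda^2$ if $\rho=L$. Lemma~\ref{lem:res}, and \eqref{contract} with the convexity of the square, give
\[
h_{t+1}\le\frac4{\mu_1}(E_t^2+K'\Delta),\qquad E_{t+1}^2\le\gamma E_t^2+HK'\Delta .
\]
Therefore $\Psi_t=h_t+E_t^2/(2HK')$ satisfies
\[
\Psi_t-\Psi_{t+1}\ge\frac\Delta2+\frac{E_t^2}{2H^2K'},\qquad\Psi_t\le\Big(1+\frac{4K'}{\mu_1}\Big)\Delta+\Big(\frac4{\mu_1}+\frac1{2HK'}\Big)E_t^2 .
\]
So $\Psi_t\le G(\Psi_t-\Psi_{t+1})$ with $G=2H+8H^2K'/\mu_1$. Since $E_0\le\Lambda\|\na f(x^0)\|$ and $K'\ge2L\Lambda^2$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:acc}}

Write $\bar z=z(\bar p)$ and $\bar\pi=\pi(\bar p)$. By \eqref{growth}, there is an optimal policy $p^*$ with $\|z(p^*)-\bar z\|_1\le r$. Set $R=7H\lambda r$, and note that $\lambda>1$. For two policies, define
\[
B(q,p)=\sum_u\pi_u(q)B_u(q_u,p_u),\qquad T(q,p)=\sum_u\pi_u(q)\|q_u-p_u\|_1 .
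\]

\begin{lemma}\label{lem:T}
For all policies $p,q$,
\begin{equation}\label{Tbounds}
\tfrac12T(q,p)\le\|z(q)-z(p)\|_1\le H\,T(q,p),\qquad\|x(q)-x(p)\|\le\tfrac\Lambda2T(q,p).
\end{equation}
If $r'\ge r$ and $\|z(q)-\bar z\|_1\le r'$, then
\begin{equation}\label{pinsker}
T(q,p)^2\le2B(q,p)\big(3r'+T(q,p)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $a\in\cA_u$ we have $\pi_u(q)|q_a-p_a|\le|z_a(q)-z_a(p)|+|\pi_u(q)-\pi_u(p)|\,p_a$. Summing gives the first inequality. The second is \eqref{identity} for the network with $c_a$ replaced by $e_a$, in which $\|y_a\|_1\le H$. The third follows from \eqref{identity}, because the positive and negative parts of $q_u-p_u$ each have mass $\|q_u-p_u\|_1/2$.

For $a\in\cA_u$, let $m_a=|q_a-\bar p_a|+|q_a-p_a|+\delta_u$. Taylor's theorem gives $B_u(q_u,p_u)\ge\sum_{a\in\cA_u}(q_a-p_a)^2/(2m_a)$. By Cauchy--Schwarz,
\[
T(q,p)^2\le2B(q,p)\Big(T(q,\bar p)+T(q,p)+\sum_u|\cA_u|\,\pi_u(q)\,\delta_u\Big).
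\]
Here $T(q,\bar p)\le2r'$. Also $\pi_u(q)\le\bar\pi_u+r'$, so $\pi_u(q)\delta_u\le r'/s$. This proves \eqref{pinsker}.
\end{proof}

\begin{lemma}\label{lem:local}
(a) $B(p^*,\bar p)\le2\lambda r$.

(b) If $B(p^*,p)\le2\lambda r$, then $\|z(p)-\bar z\|_1<R$.

(c) If $z(p)$ and $z(q)$ are within $\ell_1$-distance $R$ of $\bar z$, then $\frac L2\|x(q)-x(p)\|^2\le\cL\,B(q,p)$.
\end{lemma}

\begin{proof}
(a) Let $\xi=|p_a^*-\bar p_a|\le1$ with $a\in\cA_u$. Then $(\bar\pi_u+r)\xi\le T(\bar p,p^*)+r\le3r$, so $\xi/\delta_u\le3s$. Hence $\phi_u(\xi)\le\xi\ln(1+\xi/\delta_u)\le\lambda\xi$. As $\phi_u(0)=\phi_u'(0)=0$, we get $B(p^*,\bar p)\le\lambda T(p^*,\bar p)\le2\lambda r$.

(b) By \eqref{pinsker} with $r'=r$, the number $T=T(p^*,p)$ satisfies $T^2\le4\lambda r(3r+T)$. This forces $T\le6\lambda r$. Hence $\|z(p)-\bar z\|_1\le6H\lambda r+r<R$.

(c) Here $T(q,p)\le4R$, so \eqref{pinsker} with $r'=R$ gives $T(q,p)^2\le14R\,B(q,p)$. By \eqref{Tbounds}, $\frac L2\|x(q)-x(p)\|^2\le2L\Lambda^2R\,B(q,p)=\cL\,B(q,p)$.
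\end{proof}

\begin{lemma}\label{lem:three}
If $p^+=\mathrm{Pass}(p,g)$, then for every policy $q$,
\[
\la g,x(p^+)\ra+B(p^+,p)\le\la g,x(q)\ra+B(q,p)-B(q,p^+).
\]
\end{lemma}

\begin{proof}
The optimality condition in \eqref{pass} gives $\sum_{a\in\cA_u}q_aQ_a+B_u(q_u,p_u)\ge J_u+B_u(q_u,p_u^+)$, with equality at $q_u=p_u^+$. Multiply by $\pi_u(q)$ and sum over $u$. By \eqref{weights},
\[
\sum_az_a(q)Q_a-\sum_u\pi_u(q)J_u=\la g,x(q)\ra-J_n .
\]
So $\la g,x(q)\ra+B(q,p)-B(q,p^+)\ge J_n$, with equality at $q=p^+$.
\end{proof}

We now show by induction that, before iteration $k$ and with $\hat x=C\hat z$,
\begin{equation}\label{energy}
W_k\big(f(\hat x)-f^*\big)+B(p^*,p)\le2\lambda r .
\end{equation}
For $k=0$ this is Lemma~\ref{lem:local}(a). Assume \eqref{energy}. Then $\|z(p)-\bar z\|_1<R$ by Lemma~\ref{lem:local}(b).

Consider the iteration performed with an arbitrary $\beta\in(0,W_{k+1}-W_k]$, and call its results $p^+$ and $\hat x^+$. Put $W=W_k+\beta$ and $y=(1-\tau)\hat x+\tau x(p)$. We have $\cL\beta^2\le W$, because $\cL\beta^2-W$ is convex in $\beta$ and nonpositive at both ends of the interval.

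Suppose first that $\|z(p^+)-\bar z\|_1\le R$. Note that $\hat x^+-y=\tau(x(p^+)-x(p))$. Smoothness, Lemma~\ref{lem:local}(c), Lemma~\ref{lem:three} and convexity give
\begin{align*}
Wf(\hat x^+)&\le W\big(f(y)+\la g,\hat x^+-y\ra\big)+\frac{L\beta^2}{2W}\|x(p^+)-x(p)\|^2\\
&\le W_kf(\hat x)+\beta\big(f(y)+\la g,x(p^+)-y\ra\big)+B(p^+,p)\\
&\le W_kf(\hat x)+\beta f^*+B(p^*,p)-B(p^*,p^+).
\end{align*}
Hence $W(f(\hat x^+)-f^*)+B(p^*,p^+)\le2\lambda r$. Lemma~\ref{lem:local}(b) then gives the strict inequality $\|z(p^+)-\bar z\|_1<R$.

It follows that $\|z(p^+)-\bar z\|_1$ never equals $R$ as $\beta$ varies. This distance is continuous in $\beta$, since the minimizers in \eqref{pass} are unique. As $\beta\to0$, it tends to $\|z(p)-\bar z\|_1<R$. So it is below $R$ on the whole interval. Taking $\beta=W_{k+1}-W_k$ proves \eqref{energy} for $k+1$.

Finally, \eqref{energy} for $k=N$ gives
\[
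f(\hat x)-f^*\le\frac{8\lambda r\cL}{N^2}=\frac{224\lambda^2H\kappa\,\bar\ep}{N^2}\le\frac{\bar\ep}2 ,
\]
which proves the theorem.\qed

\section{Technical results}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Let $z'=z(q)$ and $\pi'=\pi(q)$. By \eqref{points} and \eqref{weights},
\[
\sum_az_a'y_a(p)=Cz'+\sum_w\big(\pi_w'-1_{\{w=n\}}\big)x_w(p),\qquad\sum_az_a'x_{u(a)}(p)=\sum_u\pi_u'x_u(p).
\]
So the middle expression in \eqref{identity} equals $Cz'-x(p)$. It equals the last expression by the definition of $x_u(p)$. Taking $q=p$ gives $x(p)=Cz(p)$, and \eqref{identity} follows. This computation also applies in Section~\ref{sec:disc}.

In an acyclic network, $x_u(p)\in S_u$ by induction, so $CZ\subseteq S$. Given $g$, choose at each node in turn an action that minimizes $\la g,y_a\ra$. By induction, $\la g,x_u\ra$ is then the minimum of $\la g,\cdot\ra$ over $S_u$. Thus $CZ$ and $S$ have the same support function.
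\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lines}]
Use coordinates $0,\dots,m$. Node $j\le m$ has two actions, with vectors $\pm e_j$ and no successors. Node $m+1$ has one action with vector $0$ and no successors, and one action with vector $e_0$ and $P_{aj}=1$ for all $j\le m$. Then $S$ is the pyramid with apex $x^0=0$ and base $\{1\}\times[-1,1]^m$.

For $\sigma\in\{\pm1\}^m$, let $f_\sigma(x)=(m-1)x_0-\sum_j\sigma_jx_j$. Its minimum over $S$ is $-1$. A line through the apex that contains another point of $S$ meets the base at a single point $(1,y)$. It gives a feasible decrease of $f_\sigma$ only if $\sum_j(1-\sigma_jy_j)<1$, which forces $\sigma_j=\operatorname{sign}(y_j)$ for all $j$. So each line works for at most one $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:polygon}]
Let $v^i$ be the vertex at angle $i\vartheta$, where $\vartheta=2\pi/M$. We maintain the following invariant after the visit to $v^i$:
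\[
\|x\|\le\tfrac12,\qquad\la x,x-v^i\ra=0,\qquad x\text{ has angle }i\vartheta-\beta\text{ for some }\beta\in(0,\pi/2).
\]
We start with $i=0$, $\beta=\pi/3$ and $\|x\|=1/2$. Let $v=v^{i+1}$. The invariant gives
\[
0<\la x,x-v\ra=\|x\|\big(\cos\beta-\cos(\beta+\vartheta)\big)\le\|x\|\vartheta .
\]
Since $\la x,v\ra<1$, the minimizer $x^+$ of $f$ on the line through $x$ and $v$ has step size $\alpha=\la x,x-v\ra/\|x-v\|^2\in(0,1)$. Both methods take this step. The invariant is preserved, because $\det(x^+,v)=(1-\alpha)\det(x,v)>0$ and $\la x^+,v\ra=\|x^+\|^2>0$. Using $\|x-v\|\ge1/2$, we get
\[
\|x^+\|^2=\|x\|^2-\frac{\la x,x-v\ra^2}{\|x-v\|^2}\ge(1-4\vartheta^2)\|x\|^2 .
\]
After $Mt$ steps, $f(x^t)\ge\frac18(1-16\pi^2t/M)$. This is at least $1/16$ for $t\le M/320$, whereas $f^*=0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AT} A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 16, 2006.
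\bibitem{PSDP} J. A. Bagnell, S. Kakade, A. Y. Ng and J. Schneider. Policy search by dynamic programming. \emph{NeurIPS}, 2003.
\bibitem{BarGera} H. Bar-Gera. Origin-based algorithm for the traffic assignment problem. \emph{Transp. Sci.}, 36, 2002.
\bibitem{BT} A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{BPZ} G. Braun, S. Pokutta and D. Zink. Lazifying conditional gradient algorithms. \emph{ICML}, 2017.
\bibitem{CDK} D. Chakrabarti, J. Diakonikolas and C. Kroer. Block-coordinate methods and restarting for solving extensive-form games. \emph{NeurIPS}, 2023.
\bibitem{Chen} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}, 2022.
\bibitem{Dadashi} R. Dadashi, A. A. Ta\"iga, N. Le Roux, D. Schuurmans and M. G. Bellemare. The value function polytope in reinforcement learning. \emph{ICML}, 2019.
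\bibitem{DCP} J. Diakonikolas, A. Carderera and S. Pokutta. Locally accelerated conditional gradients. \emph{AISTATS}, 2020.
\bibitem{FHT} J. Friedman, T. Hastie and R. Tibshirani. Regularization paths for generalized linear models via coordinate descent. \emph{J. Stat. Softw.}, 33, 2010.
\bibitem{Gallager} R. G. Gallager. A minimum delay routing algorithm using distributed computation. \emph{IEEE Trans. Commun.}, 25, 1977.
\bibitem{Garber} D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.
\bibitem{GH} D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{GM} D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. \emph{NeurIPS}, 2016.
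\bibitem{HGPS} S. Hoda, A. Gilpin, J. Pe\~na and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem{Hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{JN} A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stoch. Syst.}, 4, 2014.
\bibitem{KL} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{LJ} S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. \emph{NeurIPS}, 2015.
\bibitem{MRC} R. K. Martin, R. L. Rardin and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Oper. Res.}, 38, 1990.
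\bibitem{MW} R. Mazumder and H. Wang. A cyclic coordinate descent method for convex optimization on polytopes. arXiv:2303.07642, 2023.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{PR} J. Pe\~na and D. Rodr\'iguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. \emph{Math. Oper. Res.}, 44, 2019.
\bibitem{Puterman} M. L. Puterman. \emph{Markov Decision Processes}, Chapter 6. Wiley, 1994.
\bibitem{SA} W. Shao, F. Sivrikaya and S. Albayrak. Optimistic optimisation of composite objective with exponentiated update. \emph{Mach. Learn.}, 111, 2022.
\bibitem{Wright} S. J. Wright. Coordinate descent algorithms. \emph{Math. Program.}, 151, 2015.
\bibitem{Ye} Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.}, 36, 2011.
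\bibitem{ZCKM} T. Zahavy, A. Cohen, H. Kaplan and Y. Mansour. Apprenticeship learning via Frank-Wolfe. \emph{AAAI}, 2020.
\bibitem{ZF} X. Zeng and M. A. T. Figueiredo. The ordered weighted $\ell_1$ norm: atomic formulation, projections, and algorithms. arXiv:1409.4271, 2014.
\bibitem{Zhang} J. Zhang, A. Koppel, A. S. Bedi, C. Szepesv\'ari and M. Wang. Variational policy gradient method for reinforcement learning with general utilities. \emph{NeurIPS}, 2020.
\bibitem{CFR} M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. \emph{NeurIPS}, 2007.
\end{thebibliography}
\end{document}
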